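# Minkowski's Staircase Is a Kolmogorov Inner Function, at the Price of Exponentially Many Terms

Claude

*Autonomous unpublished manuscript*

**We show that in every dimension $n\ge2$ the inner functions in Kolmogorov's representation of continuous functions can be affine copies of Minkowski's question mark function, if enough terms are allowed. For Lebesgue almost all weights and biases, exact representation of all continuous functions becomes possible at $e^{hn}/n$ terms, up to absolute constant factors. Here $h=\pi^2/(6\ln2)$, so that $e^h=10.73\ldots$ is the square of Lévy's constant. As long as the weights of the inner sums are generic, no choice of the affine maps lowers this number by more than a factor of order $n^2$.**

Kůrková (1991) answered the criticism of Girosi and Poggio (1989) by observing that the one-variable functions in the theorem of Kolmogorov (1957) are limits of staircase-like functions, that is, of finite linear combinations of affine copies of an arbitrary sigmoidal function. She described Kolmogorov's inner functions as a second generation of the Devil's staircase. Her comparison suggests a question that seems not to have been asked. Could one of the classical singular staircases serve as the inner function just as it stands, and if so, with how many terms?

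To our knowledge, all continuous inner functions found so far were either built for the purpose or obtained by a category argument (Kahane 1975). Sprecher (1965) reduced them to shifts of one function, and later made this function independent of the dimension (Sprecher 1993). Fridman (1967) made them Lipschitz. Köppen (2002) and Braun and Griebel (2009) gave a correct recursive definition on digit expansions. These constructions have $2n+1$ terms, which is the least possible number (Sternfeld 1985). Simpler formulas have been obtained by giving up continuity (Schmidt-Hieber 2021) or exactness (Song *et al.* 2025).

The first candidates that come to mind fail. Finitely many affine copies of the classical Devil's staircase are all constant on some interval. The logistic function, like every continuously differentiable function, is excluded by Vitushkin and Henkin (1967). We shall show that the function of Minkowski (1904) succeeds. At an irrational number with continued fraction $z=[d_0;d_1,d_2,\dots]$ it is given by

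$$?(z)=d_0+2\sum_{k\ge1}(-1)^{k+1}\,2^{-(d_1+\dots+d_k)} .$$

It extends to a continuous, strictly increasing function on the real line with $?(z+1)=\,?(z)+1$, and it is Hölder continuous with an exponent greater than $0.72$ (Salem 1943). In the form used in Kůrková's Theorem 1, but with separate outer functions, the representation we seek is

$$f(x_1,\dots,x_n)=\sum_{q=1}^m\varphi_q\left[\sum_{p=1}^n w_{pq}\;?(b_qx_p+a_q)\right]\tag{1.1}$$

Put $I=[0,1]$. We call the parameters $(a,b,w)$ *universal* if every continuous $f$ on $I^n$ has the form 1.1 with continuous functions $\varphi_q$.

To see informally what to expect, note that a digit $d$ shortens an interval by a factor of about $d^2$, while it divides the increment of $?$ by $2^d$. Large digits therefore act as the steps of a staircase. The role of the gaps is played by the numbers whose digits stay below a bound $B$. They form a set of codimension about $1/B$ (Hensley 1992), on most of which $?$ behaves like a power with exponent $h^{-1}\ln B$. There are $r^{-n}$ boxes of side $r$, so their images can be kept apart only where the exponent exceeds $n$. This gives $B\approx e^{hn}$. The gaps are far too thick to be made disjoint by shifting, as they are in Kolmogorov's proof. However, $m$ of them meet in a set of codimension about $m/B$. Once this codimension exceeds a constant multiple of $1/n$, there are few enough boxes in the common part for their images to be separated after all. We should thus expect a threshold at $m\approx e^{hn}/n$.

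The following theorems confirm this. In them, $n\ge2$, $h=\pi^2/(6\ln2)$, and $C$ and $c$ are positive absolute constants.

**Theorem 1.** *Let $m\ge Ce^{hn}/n$, and let $b_1,\dots,b_m$ be any nonzero numbers. Then $(a,b,w)$ is universal for almost every $(a,w)$.*

**Theorem 2.** *Let $m\le ce^{hn}/n$. Then almost every $(a,b,w)$ fails to be universal.*

**Theorem 3.** *Let $m\le ce^{hn}/n^3$, let $a_1,\dots,a_m$ be arbitrary, and let $b_1,\dots,b_m$ be any nonzero numbers. Then for almost every $w$ the parameters $(a,b,w)$ fail to be universal.*

Theorem 1 removes the passage to the limit from the first hidden layer. Let $\sigma$ be the sigmoidal function equal to $?$ on $I$, to $0$ on its left, and to $1$ on its right. Take $b_q=1/2$, $a_q\in[1/3,1/2]$, and $w_{pq}\in[9^q,2\cdot9^q]$. Since $?(1/3)=1/4$, the $m$ inner sums have disjoint ranges, and one outer function suffices. So for $m$ as in Theorem 1 and almost all such $a$ and $w$, every continuous function on $I^n$ equals

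$$\sum_{q=1}^m\varphi\left[\sum_{p=1}^n w_{pq}\,\sigma\!\left(\frac{x_p}2+a_q\right)\right]$$

for some continuous $\varphi$. Each inner function is now a single sigmoidal unit, and $\sigma$ does not depend on $n$.

The proofs borrow from several sources. The chain and the contraction in Lemma 1 are standard (Iosifescu and Kraaikamp 2002). Lemmas 2 and 6 are uniform estimates close to the dimension results of Cesaratto and Vallée (2006) and Kesseböhmer and Stratmann (2008). Lemma 3 is Kolmogorov's iteration, and separation by random weights is familiar from Sauer *et al.* (1991). Lemma 4 combines the duality with measures used by Kahane and Sternfeld with the energy method for Marstrand's projection theorem, and the proof of Theorem 2 adapts the same method for slices (see Mattila 1995). The Cantor set used for Theorem 3 is of the kind found in Peres and Schlag (2010) and Broderick *et al.* (2019).

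Throughout, distances are taken in the maximum norm, and

$$\psi_q(x)=\,?(b_qx+a_q),\qquad \Psi_q(x_1,\dots,x_n)=\sum_{p}w_{pq}\psi_q(x_p).$$

The letters $C,c$ and the symbol $O(1)$ refer to absolute constants, which may change from line to line. Constants $C',c'$ may depend on the data fixed in an argument, but not on the scale.

The set of universal parameters is Borel, so Fubini's theorem applies to it. Indeed, by the open mapping theorem and iteration, universality means that for some integer $M$, every $f$ in a countable dense subset of the unit ball is at distance less than $1/2$ from a sum 1.1 with $\|\varphi_q\|\le M$. For each $f$ and $M$ this is an open condition.

We begin with continued fractions. Let $u_k/v_k$ be the convergents of $z$, and put

$$y_k=v_{k-1}/v_k\quad(y_0=0),\qquad L_k=2\ln v_k,\qquad S_k=(d_1+\dots+d_k)\ln2 .$$

A *cylinder of rank* $k$ is the interval of numbers with given $d_0,\dots,d_k$. Its endpoints have denominators $v_k$ and $v_k+v_{k-1}$. Its length lies between $\frac12e^{-L_k}$ and $e^{-L_k}$, and $?$ increases on it by $e^{-S_k}$. We also use $v_{k+2}\ge2v_k$ and $|z-u_k/v_k|<1/(v_kv_{k+1})\le1/(d_{k+1}v_k^2)$.

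Let $P_k$ and $E_k$ denote probability and expectation for $z$ uniform on a cylinder of rank $k$. Then

$$P_k(d_{k+1}\ge i)=\frac{1+y_k}{i+y_k},\qquad y_{k+1}=\frac1{d_{k+1}+y_k},\qquad L_{k+1}-L_k=-2\ln y_{k+1}\tag{1.2}$$

For an integer $B\ge2$ write $\Gamma_k=\min(d_k,B)\ln2$.

**Lemma 1.** *There is a bounded function $g$ on $I$ such that the quantities $\Delta_k=L_k-L_{k-1}+g(y_k)-g(y_{k-1})$ satisfy $|\Delta_k|\le2\ln d_k+C$ and, for every $B$,*

$$1.5\le E_k\Delta_{k+1}\le4,\qquad E_k\Gamma_{k+1}=\big(h^{-1}\ln B+O(1)\big)\,E_k\Delta_{k+1}\tag{1.3}$$

*Proof.* Let $T$ be the transition operator of the Markov chain $y_k$:

$$TF(y)=\sum_{i\ge1}\frac{1+y}{(i+y)(i+1+y)}\,F\!\left(\frac1{i+y}\right).$$

Substituting $t=1/(i+y)$ shows that the Gauss measure $dy/((1+y)\ln2)$ is stationary. By 1.2 the next digit is stochastically increasing in $y$. So if $F$ is increasing, then $TF$ is decreasing, and

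$$TF(0)-TF(1)=\frac{F(1)}2-\sum_{i\ge2}\frac{F(1/i)}{i(i+1)}\le\frac{F(1)-F(0)}2 .$$

Thus $T$ at least halves the oscillation of a monotone function.

The function $\ell=T(-2\ln y)$ is bounded and increasing. Its Gauss mean is $\int_0^1-2\ln y\,dy/((1+y)\ln2)=h$. The Gauss mean of $\frac{\pi^2}6(1+y)$ is also $h$. Hence $F=\ell-\frac{\pi^2}6(1+y)$ satisfies $\|T^jF\|\le C2^{-j}$, and $g=\sum_{j\ge0}T^jF$ is bounded, with $g-Tg=F$. Therefore

$$E_k\Delta_{k+1}=(\ell+Tg-g)(y_k)=\frac{\pi^2}6(1+y_k).$$

On the other hand,

$$E_k\Gamma_{k+1}=\ln2\sum_{i\le B}\frac{1+y_k}{i+y_k}=(1+y_k)\big(\ln B+O(1)\big)\ln2 .$$

These two formulas give 1.3. The bound on $\Delta_k$ follows from 1.2. ∎

The next lemma measures the gaps of the staircase.

**Lemma 2.** *There is an absolute constant $c_1>0$ for which $\kappa(\alpha)=c_1e^{-h\alpha}$ has the following property. Let $\alpha>0$, $b\neq0$, and let $r$ be small enough in terms of $\alpha$ and $b$. If $J$ is an interval of length $r$ and $a$ is uniform on an interval of length 1, then $?(bx+a)$ varies on $J$ by more than $r^\alpha$ with probability at most $r^{\kappa(\alpha)}$.*

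*Proof.* By periodicity it suffices to take $z$ uniform on $I$ and to consider the increment of $?$ on $[z-|b|r,\,z+|b|r]$. Put $B=\lceil Ae^{h\alpha}\rceil$ with an absolute constant $A\ge8$, so that $B\ge8(\alpha+1)^2$. Put $Z_k=(\alpha+1)\Delta_k-\Gamma_k$.

For large $A$, equation 1.3 gives $E_kZ_{k+1}\le C-h^{-1}\ln A$. We have $Z_k/B\le|\Delta_k|/8$ and $P_k(d_{k+1}\ge i)\le2/i$. Treating positive and negative $Z_{k+1}$ separately, we get

$$E_k\big[Z_{k+1}^2e^{\max(Z_{k+1},0)/B}\big]\le C(\alpha+1)^2+CE_k\Gamma_{k+1}^2\le CB .$$

Since $e^t\le1+t+t^2e^{\max(t,0)}$, we can fix $A$ so that $E_ke^{Z_{k+1}/B}\le1$. Then $\exp((Z_1+\dots+Z_k)/B)$ is a supermartingale. By the maximal inequality, outside a set of measure $r^{1/(4B)}$,

$$S_k\ge(\alpha+1)(L_k-C)-\tfrac14\ln(1/r)\quad\text{for all }k\tag{1.4}$$

Put $\eta=1/(4\alpha+4)$, $V=r^{-(1-\eta)/2}$, and $V'=r^{-(1-2\eta)/2}$. Let $k$ be the last index with $2v_k\le V$. Then $|z-u_k/v_k|<2/(v_kV)$, so the points with $v_k\le V'$ have measure at most $8V'/V=8r^{\eta/2}$. The points within $|b|r$ of a fraction with denominator at most $V$ have measure at most $C'r^\eta$.

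For all remaining $z$, the interval $[z-|b|r,\,z+|b|r]$ lies in a cylinder of rank $k$, and $L_k\ge(1-2\eta)\ln(1/r)$. By 1.4,

$$S_k\ge(\alpha+\tfrac14)\ln(1/r)-C'\ge\alpha\ln(1/r).$$

Since $\eta/2\ge1/B$, the three excluded sets have total measure at most $r^{1/(5B)}$ for small $r$. ∎

**Lemma 3.** *Let $s<m/2$ be an integer. Suppose that for every $\delta>0$ there are finite families $\mathcal A_1,\dots,\mathcal A_m$ of closed boxes of diameter at most $\delta$ such that*

1. *each point of $I^n$ lies in a box of $\mathcal A_q$ for all but at most $s$ values of $q$;*
2. *boxes of $\mathcal A_q$ at distance greater than $\delta$ have disjoint images under $\Psi_q$.*

*Then the parameters are universal.*

*Proof.* Fix $\epsilon>0$ with $\epsilon+s/(m-s)<1$. Let $\|f\|=1$, and choose $\delta$ so that $f$ varies by at most $\epsilon$ over distances up to $3\delta$. For each $Q\in\mathcal A_q$ choose a point $x_Q\in Q$ and a continuous function $\beta_Q:\mathbb R\to I$. We require $\beta_Q$ to equal 1 on $\Psi_q(Q)$, and to vanish on the images of the boxes of $\mathcal A_q$ farther than $\delta$ from $Q$. Put

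$$g_q=\frac{\sum_{Q\in\mathcal A_q}f(x_Q)\beta_Q}{\max\big(1,\sum_{Q\in\mathcal A_q}\beta_Q\big)} .$$

Then $\|g_q\|\le1$, and $|g_q\circ\Psi_q-f|\le\epsilon$ on each box of $\mathcal A_q$. At any point, $m-s$ of the terms are thus within $\epsilon$ of $f$, and the other $s$ are bounded by 1. Hence

$$\Big\|f-\frac1{m-s}\sum_qg_q\circ\Psi_q\Big\|\le\epsilon+\frac s{m-s}<1 .$$

Repeating this step on the successive remainders gives the $\varphi_q$ as uniformly convergent series. ∎

*Proof of Theorem 1.* Let $(a,w)$ be uniform on an arbitrary unit cube of the parameter space, and fix $\delta>0$. We show that the families of Lemma 3 exist with probability tending to 1 as an integer $R$ tends to infinity, for some $s\le Ce^{hn}/n$ that depends only on $n$. Applying this to a sequence $\delta\to0$ proves the theorem.

Put $D=n(n+3)$. For $n\le j\le2D$, divide $I$ into $R^j$ equal closed intervals, said to be of *level* $j$. Call an interval *$q$-steep* if $\psi_q$ varies on it by more than $R^{-D}$. An interval containing a $q$-steep interval is $q$-steep. By Hölder continuity, no interval of level $2D$ is $q$-steep when $R$ is large.

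For $n<j\le2D$ put

$$N_j=\left\lceil\frac{j-n+1}{j\,\kappa(D/j)}\right\rceil,\qquad N=\sum_jN_j .$$

With $i=j-n$ we have $D/j\le n+3-\min(i,n)/2$. Therefore

$$N\le2D+C\,\frac{e^{hn}}n\sum_{i=1}^{2D}(i+1)e^{-h\min(i,n)/2}\le C\,\frac{e^{hn}}n .$$

Let $\mathcal E_n$ consist of all intervals of level $n$. For $j>n$, let $\mathcal E_j$ consist of the intervals of level $j$ that are $q$-steep for at least $N_j$ values of $q$. The $a_q$ are independent, so by Lemma 2 the expected size of $\mathcal E_j$ is at most

$$R^j\,2^mR^{-j\kappa(D/j)N_j}\le2^mR^{n-1}.$$

With probability tending to 1, every $\mathcal E_j$ thus has at most $R^n$ members. Fix a vector $a$ for which this holds.

Assign to each $x\in I$ an interval of level $2D$ containing it, and let $J_j(x)$ be the ancestor of that interval at level $j$. Let $j(x)<2D$ be the last level with $J_j(x)\in\mathcal E_j$. Let $e_q(x)$ be the number of levels $j>j(x)$ at which $J_j(x)$ is $q$-steep. By the choice of $j(x)$,

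$$\sum_qe_q(x)\le N .$$

The ancestor at level $j(x)+1+e_q(x)$ is not $q$-steep. We denote it by $J^q(x)$.

For a point $x\in I^n$ put $Q_q(x)=\prod_pJ^q(x_p)$, and call $q$ *cheap* for $x$ if $\sum_pe_q(x_p)\le n$. Since $\sum_q\sum_pe_q(x_p)\le nN$, all but at most $N$ values of $q$ are cheap for $x$.

Let $\mathcal B_q$ be the family of the boxes $Q_q(x)$ with $q$ cheap for $x$. The $p$th edge of such a box lies $1+e_q(x_p)$ generations below one of at most $2DR^n$ intervals. Hence

$$|\mathcal B_q|\le C'R^{n^2}R^{2n}=C'R^{D-n}.$$

These families do not depend on $w$, and their boxes have diameter at most $\delta$ for large $R$.

On each box of $\mathcal B_q$ the function $\Psi_q$ varies by at most $C'R^{-D}$. If $x$ and $x'$ lie in two boxes at distance greater than $\delta$, then $|\psi_q(x_p)-\psi_q(x'_p)|\ge c'$ for some $p$, because $?$ is strictly increasing. Integrating over $w_{pq}$, we see that the images of the two boxes meet with probability at most $C'R^{-D}$.

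Obtain $\mathcal A_q$ from $\mathcal B_q$ by discarding every box whose image meets that of a box of $\mathcal B_q$ farther than $\delta$ from it. Then condition 2 of Lemma 3 holds. A given box is discarded with probability at most $C'R^{-n}$, and these events are independent for different $q$.

The boxes $Q_q(x)$ depend only on which of the $R^{2Dn}$ cubes of level $2D$ is assigned to $x$. So the probability that some point loses its box for more than $2D$ cheap values of $q$ is at most

$$R^{2Dn}\,2^m\,(C'R^{-n})^{2D+1}\longrightarrow0 .$$

Otherwise condition 1 holds with $s=N+2D$. ∎

We turn to the lower bounds. The *$\tau$-energy* of a measure $\nu$ is $\iint|x-x'|^{-\tau}\,d\nu\,d\nu$.

**Lemma 4.** *Fix $a$ and $b$. Suppose that a probability measure $\nu$ on $I$ satisfies*

$$\iint|\psi_q(x)-\psi_q(x')|^{-1/n}\,d\nu(x)\,d\nu(x')<\infty\quad\text{for every }q.$$

*Then for almost every $w$ the functions of the form 1.1 constitute a meager subset of $C(I^n)$.*

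*Proof.* Put $\lambda=\nu^n$ and $\Phi_q(x)=(\psi_q(x_1),\dots,\psi_q(x_n))$. A maximum is at least the geometric mean, so $|\Phi_q(x)-\Phi_q(x')|^{-1}$ is integrable with respect to $\lambda\times\lambda$. In particular, the diagonal is null.

Let $\Omega_j$ be the set of pairs lying in a common half-open dyadic cube of side $2^{-j}$. With $\rho$ running through the reciprocals of the positive integers, put

$$t_{jq}(w)=\liminf_{\rho\to0}\ \frac1\rho\,(\lambda\times\lambda)\{(x,x')\in\Omega_j:\ |\Psi_q(x)-\Psi_q(x')|\le\rho\}.$$

By Fatou's lemma and Fubini's theorem, the integral of $t_{jq}$ over a bounded cube of weights is at most

$$C'\iint_{\Omega_j}|\Phi_q(x)-\Phi_q(x')|^{-1}\,d\lambda\,d\lambda ,$$

which tends to 0. Since $t_{jq}$ decreases with $j$, for almost every $w$ it tends to 0 for all $q$. Fix such a $w$.

Let $\zeta_j=\sum_Q\pm\lambda|_Q$, with independent random signs on the dyadic cubes $Q$ of side $2^{-j}$. Its total variation norm is 1. Cut the range of $\Psi_q$ into at most $C'/\rho$ intervals $U$ of length $\rho$. Two applications of the Cauchy–Schwarz inequality give

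$$E\sum_U|\zeta_j(\Psi_q^{-1}U)|\le\Big(\frac{C'}\rho\sum_U\sum_Q\lambda(Q\cap\Psi_q^{-1}U)^2\Big)^{1/2}.$$

The norm of the image measure $\Psi_q\zeta_j$ is at most the lower limit of $\sum_U|\zeta_j(\Psi_q^{-1}U)|$ as $\rho\to0$. Hence $E\|\Psi_q\zeta_j\|\le C'\,t_{jq}(w)^{1/2}$.

We can therefore choose the signs, and positive numbers $\epsilon_j\to0$, so that $\sum_q\|\Psi_q\zeta_j\|\le\epsilon_j$. The functionals $\zeta_j/\epsilon_j$ have unbounded norms, but they remain bounded on every function of the form 1.1. The Banach–Steinhaus theorem completes the proof. ∎

For an integer $M\ge1$, let $K_M$ be the compact set of irrational $z$ with $|z|\le M$ and

$$d_k\le M,\qquad S_k\le(n-1)L_k+M\qquad\text{for all }k\ge1 .$$

Put $K=\bigcup_MK_M$ and $\tau=1-1/n$.

**Lemma 5.** *Let all $b_q$ be nonzero. Suppose that the set $\{x\in I:\ b_qx+a_q\in K\text{ for all }q\}$ carries a probability measure of finite $\tau$-energy. Then $(a,b,w)$ fails to be universal for almost every $w$.*

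*Proof.* After restricting the measure we may replace $K$ by some $K_M$. Let $z\ne z'$ belong to $K_M$, and let $j$ be the first index at which their digits differ. The cylinders with digits

$$(d_0,\dots,d_j,d_{j+1}+1)\quad\text{and}\quad(d_0,\dots,d_{j+1},d_{j+2}+1)$$

lie on opposite sides of $z$, inside its cylinder of rank $j$. One of them thus lies between $z$ and $z'$, and so

$$|?(z)-\,?(z')|\ge2^{-2M-1}e^{-S_j}\ge c'e^{-(n-1)L_j}.$$

If $j\ge1$, then $|z-z'|\le e^{-L_{j-1}}\le(M+1)^2e^{-L_j}$. If $j=0$, then $|z-z'|\le2M$ and $L_0=0$. In both cases $|?(z)-\,?(z')|\ge c'|z-z'|^{n-1}$, and Lemma 4 applies. ∎

In both remaining proofs we construct numbers with bounded digits for which

$$\limsup_{k\to\infty}S_k/L_k\le h^{-1}\ln B+C\tag{1.5}$$

with $C$ independent of $B$. We take $B=\lfloor c_2e^{hn}\rfloor$, with $c_2$ so small that the right side is less than $n-1$. Such numbers then belong to $K$. By decreasing the constant $c$ in Theorems 2 and 3, we may assume that $n$, and hence $B$, exceeds any given absolute bound.

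**Lemma 6.** *There is a positive $\theta\le C/B$ such that every bounded interval $U$ carries a probability measure $\mu_U$, concentrated on $K$, with*

$$\mu_U(J)\le C'(|J|/|U|)^{1-\theta}$$

*for all intervals $J$. The constant $C'$ depends only on $B$.*

*Proof.* First let $U$ be a cylinder. Draw the further digits one at a time from the law 1.2, conditioned on being at most $B$. The condition has probability at least $1-2/B$.

Conditioning raises $E_k\Gamma_{k+1}$ by at most $C\ln B/B$, and changes $E_k\Delta_{k+1}$ by at most $C\ln B/B$. So 1.3 survives as an upper bound for the mean of $\Gamma_{k+1}$, with a larger constant. The increments are now bounded, and $L_k$ grows at least linearly. The strong law for martingale differences therefore gives 1.5 almost surely.

A cylinder $Z$ lying $i$ generations below $U$ has $|Z|/|U|\le C2^{-i}$. Its mass is at most

$$(1-2/B)^{-i}|Z|/|U|\le C(|Z|/|U|)^{1-\theta}$$

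for a suitable $\theta\le C/B$. Now let $|J|<|U|$. Each point of the support lies in a first cylinder of length at most $|J|$, and that cylinder has length at least $|J|/(2(B+1)^2)$. These cylinders do not overlap, so at most $C'$ of them meet $J$. This gives the bound.

A general $U$ is, up to a null set, the union of the maximal cylinders that it contains. Average their measures in proportion to length. The cylinders inside $J$ contribute at most $|J|/|U|$. At most two others overlap $J$, and each such cylinder $Z$ contributes at most

$$C'\,\frac{|Z|}{|U|}\Big(\frac{|J|}{|Z|}\Big)^{1-\theta}\le C'\Big(\frac{|J|}{|U|}\Big)^{1-\theta}.\qquad∎$$

*Proof of Theorem 2.* For small $c$ the hypothesis gives $\tau+m\theta<1$. Let $G_M$ be the set of $(a,b)$ for which some probability measure on $I$, of $\tau$-energy at most $M$, is supported on $\{x:\ a+xb\in K_M^m\}$. This set is closed, by weak compactness and the lower semicontinuity of energy. By Lemma 5 it suffices to prove that $G=\bigcup_MG_M$ has full measure.

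Suppose it does not. By Lebesgue's density theorem and Fubini's theorem, there are a point $a^0$ and a set $\mathcal B\subset[-W,W]^m$ of positive measure such that, for every $b\in\mathcal B$, the section $\{a:(a,b)\in G\}$ has density 0 at $a^0$. Choose $b$ uniformly in $\mathcal B$, and independently choose $a$ uniformly in

$$A_r=a^0+[-(W+2)r,\,(W+2)r]^m,\qquad 0<r<1 .$$

The probability of $G$ then tends to 0 with $r$. We shall bound it from below independently of $r$.

Take the measures of Lemma 6 on the intervals $[a^0_q-r,\,a^0_q+r]$. Condition each on $K_M$, with $M=M(r)$ so large that this event has probability at least $1/2$, and form their product. For $\epsilon<r$, let $F_\epsilon$ be the density of the convolution of this product with the uniform distribution on $[-\epsilon,\epsilon]^m$. Its integral over any cube of side $t$ is at most $C'(t/r)^{m(1-\theta)}$.

Let $\nu_\epsilon$ be the random measure on $[0,r]$ with density $|A_r|\,F_\epsilon(a+xb)/r$. The support of $F_\epsilon$ lies in $A_r+xb$ for all $x\in[0,r]$, so $E\,\nu_\epsilon(I)=1$.

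For $x\ne x'$, the pair $(a+xb,\,a+x'b)$ has joint density at most $1/(|A_r|\,|\mathcal B|\,|x-x'|^m)$, and its two members are within $W|x-x'|$ of each other. It follows that

$$|A_r|^2\,E\big[F_\epsilon(a+xb)F_\epsilon(a+x'b)\big]\le C'(|x-x'|/r)^{-m\theta}.$$

Since $\tau+m\theta<1$, we obtain

$$E\iint(|x-x'|/r)^{-\tau}\,d\nu_\epsilon\,d\nu_\epsilon\le C'\tag{1.6}$$

with $C'$ independent of $r$ and $\epsilon$. The integrand is at least 1, so 1.6 also bounds $E\,\nu_\epsilon(I)^2$.

By the Paley–Zygmund and Markov inequalities, with probability at least some $c'>0$ the measure $\nu_\epsilon$ has mass at least $1/2$ and $\tau$-energy at most $C'r^{-\tau}$. With probability at least $c'$ this happens for infinitely many terms of a fixed sequence $\epsilon\to0$. A weak limit of the normalized measures then has finite $\tau$-energy and is supported where $a+xb\in K_M^m$. Thus $G$ has probability at least $c'$ for every $r$, a contradiction. ∎

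For prescribed affine maps there is nothing to average over, and we construct the measure directly.

*Proof of Theorem 3.* Put $R=B^4$ and $\delta=1/\ln B$. The hypothesis makes $m\ln^3B/B$ as small as we wish. Intervals of level $j\ge0$ are again the $R^j$ equal closed parts of $I$.

If $b_q\xi+a_q$ is a reduced fraction with denominator $v$, call $\xi$ a *$q$-point* of *height* $X=|b_q|v^2$. Distinct $q$-points of height at most $X$ are at least $1/X$ apart. The *hole* of $\xi$ is the closed interval of radius $1/(BX)$ around it. The hole has level $j$ if $R^{j-1}\le BX<R^j$. For $j\ge2$, let $H_j$ be the union of the intervals of level $j$ that meet a hole of level $j$, for any $q$. We claim that

$$|H_j\cap J|\le\delta^2|J|\quad\text{for every interval }J\text{ of level }j-2\tag{1.7}$$

Fix $q$, and split the heights belonging to level $j$ into at most $C\ln B$ ranges $[X,2X)$. In each range $X\ge1/|J|$. The intervals meeting a hole lie within $2/(BX)\le|J|$ of its center, and at most $7X|J|$ centers lie within $|J|$ of $J$. So each range contributes at most $28|J|/B$. The total is at most $Cm|J|\ln B/B\le\delta^2|J|$, which proves 1.7.

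Call an interval $J$ of level $j\ge1$ *safe* if $|H_{j+1}\cap J|\le\delta|J|$. By 1.7, at most a fraction $\delta$ of the children of any interval are unsafe. At most $4mR/B$ intervals of level 1 contain a $q$-point of height less than $R/B$ for some $q$. We can therefore retain one safe interval of level 1 that contains no such point.

Having retained an interval of level $j$, retain those of its children that are safe and are not among the intervals forming $H_{j+1}$. There are at least $(1-2\delta)R$ of them. Dividing the mass equally among the retained children defines a probability measure $\nu$ on the limit set $\Lambda$. An interval of level $j$ has mass at most $R\,((1-2\delta)R)^{-j}$. Since $(1-2\delta)R^{1/n}>1$ for large $n$, the $\tau$-energy of $\nu$ is finite.

Fix $q$, and let the digits now refer to $z=b_qx+a_q$. By construction, a retained interval of level $j$ contains no $q$-point of height less than $R^j/B$. For $x\in\Lambda$ the number $z$ is thus irrational. As $x$ avoids all holes of level at least 2, we have $d_{k+1}<B$ whenever $|b_q|v_k^2\ge R/B$. The other digits are bounded uniformly on $\Lambda$, because the first retained interval is at positive distance from the $q$-points of smaller height. By Lemma 5, it remains to prove 1.5 for $\nu$-almost every $x$.

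Let $k_j$ be the first index with $|b_q|v_k^2\ge R^{j+1}$, and put

$$T_j=\sum_{k_j<k\le k_{j+1}}\Gamma_k .$$

There are at most $C\ln R$ summands. We show first that the Lebesgue mean of $T_j$ over an interval $J$ of level $j$ is at most

$$(h^{-1}\ln B+C)\ln R\tag{1.8}$$

The cylinders of rank $k_j$ that meet $b_qJ+a_q$ have total length at most $(1+2/R)|b_q||J|$. On each of them, optional stopping and 1.3 bound the mean of $T_j$ by

$$(h^{-1}\ln B+C)\big(E[L_{k_{j+1}}-L_{k_j}]+C\big).$$

If $k_{j+1}>k_j$, the difference $L_{k_{j+1}}-L_{k_j}$ is at most $\ln R$ plus the overshoot $\ln(|b_q|v_{k_{j+1}}^2/R^{j+2})$. Now $v_{k+1}/v_k=d_{k+1}+y_k$, and for $Y>1$ and $t\ge1$ equation 1.2 gives

$$P_k\big(d_{k+1}+y_k\ge tY\ \big|\ d_{k+1}+y_k\ge Y\big)\le2/t .$$

So the overshoot has mean at most $C$. Since $\ln R=4\ln B$, the bound 1.8 follows.

Next, for all large $j$ the function $T_j$ is constant on each retained interval of level $j+3$. To see this, take a point of $\Lambda$ in that interval, and put $k=k_{j+1}$. Since the digits are uniformly bounded on $\Lambda$, the denominator $v_{k-1}$ is large, and so $d_k<B$. The endpoints of the cylinder of rank $k$ then have denominators at most $2Bv_{k-1}$. They correspond to $q$-points of height at most $4B^2R^{j+2}<R^{j+3}/B$. The retained interval contains no such point, so its image lies within the cylinder.

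Inside a retained interval $J$ of level $j$, each retained interval of level $j+3$ has relative mass at most $(1-2\delta)^{-3}R^{-3}$. As $T_j\ge0$ and $\delta=1/\ln B$, the $\nu$-mean of $T_j$ over $J$ also obeys 1.8, with a larger $C$.

Subtract these conditional means from the $T_j$. Along each residue class of $j$ modulo 3 we obtain bounded martingale differences. By the strong law, $\nu$-almost surely

$$\limsup_{N\to\infty}\frac1N\sum_{j\le N}T_j\le(h^{-1}\ln B+C)\ln R .$$

For $k_N<k\le k_{N+1}$ we have $S_k\le\sum_{j\le N}T_j+C'$ and $L_k\ge N\ln R-C'$. This proves 1.5. ∎

Kolmogorov's formula therefore does not require an inner function invented for it. A staircase published more than fifty years before his theorem serves in all dimensions, and what the special constructions buy is the reduction from about $10.73^n/n$ terms to $2n+1$. Our results concern generic weights, however. Theorem 1 exhibits no particular universal parameters, we have not computed the absolute constants, and we have not excluded that weights from a null set do much better. It would also be interesting to know whether $n^3$ can be replaced by $n$ in Theorem 3, and whether fewer terms suffice when the first layer is kept fixed but, as in Kůrková's approach, only approximation is required.
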